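# The Last Iterate of Scaff-PD: A Sharp $R^{-7/4}$ Rate for the Worst-Off Client

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaff-PD is an accelerated primal-dual algorithm for fair and robust federated learning. It returns its last iterate, whose squared distance to the solution is $O(R^{-2})$ after $R$ rounds. The robust objective is nonsmooth, so this bounds its excess value only by $O(R^{-1})$. We show that under the published step-size schedule the worst-case excess is $\Theta(R^{-7/4})$, and the returned client weights have dual error $\Theta(R^{-3/2})$. We also find both exponents for the other schedules in the same family. The upper bounds are global, allow any number of local steps, and hold uniformly over all convex penalties and uncertainty sets in the simplex. With noisy gradients, the model converges at rate $O(\log R/R)$, but the weights need not converge.

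## 1 Introduction

Distributionally robust federated learning judges a model by the clients it serves worst. Given client losses $f=(f_1,\dots,f_N)$, it solves

$$\min_x P(x),\qquad P(x)=\max_{\lambda\in\Lambda}\big\{F(x,\lambda):=\langle\lambda,f(x)\rangle-\psi(\lambda)\big\}.\tag{1.1}$$

When $\Lambda$ is the simplex and $\psi=0$, $P$ is the loss of the worst-off client (Mohri et al., 2019).

Yu, Karimireddy, Ma and Jordan (2023) introduced Scaff-PD for this problem. For strongly convex losses, their Theorem 5.1 gives $\|x^R-x^\star\|^2=O(R^{-2})$ for the returned model. For a smooth average of losses, such a bound would give the same rate for the objective. But $P$ typically has a kink at its minimizer, where several clients tie, so it gives only $P(x^R)-P(x^\star)=O(R^{-1})$. The known $O(R^{-2})$ objective bounds for the underlying centralized method concern a weighted average of the iterates. This leaves the following question.

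> *How fast does the worst-off client's loss converge for the model that Scaff-PD actually returns?*

### 1.1 Our Contributions

**Exact rate.** The step sizes are driven by a parameter $\hat\mu$, which Condition 5.1 of Yu et al. sets equal to the strong convexity constant $\mu$. For this choice we prove matching upper and lower bounds of order $R^{-7/4}$. We assume neither strict complementarity nor an error bound.

**Other schedules.** For every $\hat\mu\in(0,2\mu]$, the exponent is $\min\{2,\ \tfrac54+\tfrac{\mu}{2\hat\mu}\}$. We obtain the exponent for the weights as well.

| Schedule | Robust loss of $x^R$ | Dual error of $\lambda^R$ |
|---|---|---|
| $\hat\mu=2\mu$ | $\Theta(R^{-3/2})$ | $\Theta(R^{-1})$ |
| $\hat\mu=\mu$ | $\Theta(R^{-7/4})$ | $\Theta(R^{-3/2})$ |
| $\hat\mu<2\mu/3$ | $\Theta(R^{-2})$ | $\Theta(R^{-2})$ |

**Technique.** Last-iterate proofs usually compare consecutive iterates. At $\hat\mu=\mu$ that argument gives only $R^{-3/2}$. We compare each iterate with all of its $\sqrt R$ predecessors. This replaces the spectral decomposition that is available for linear iterations, and it survives projections and nonquadratic losses.

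**Noise.** With stochastic gradients, the distance bound implies an objective rate of $O(R^{-1/2})$. We improve this to $O(\log R/R)$ and show that the weights can keep a constant dual error.

## 2 Related Work

**Robust federated optimization.** Scaff-PD combines the control variates of Karimireddy et al. (2020) with the accelerated primal-dual method of Hamedani and Aybat (2021). Earlier algorithms include those of Mohri et al. (2019) and Deng et al. (2020). Lan and Zhang (2022) obtain faster rates with a server that solves a subproblem built from every client's gradient. Our lower bound concerns Scaff-PD and does not restrict other algorithms.

**Accelerated primal-dual methods.** The closest guarantees are those of Chambolle and Pock (2011, 2016) and Hamedani and Aybat (2021). They give $O(R^{-2})$ for the gap of averaged iterates and for the squared distance of the last primal iterate. Tran-Dinh and Zhu (2020) and Zhu et al. (2020) obtain last-iterate objective rates of $O(R^{-2})$ by redesigning the iteration with additional momentum. We leave the iteration unchanged.

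**Last iterates.** With constant steps, last iterates are known to be slower than averages for splitting methods (Davis and Yin, 2016) and extragradient (Golowich et al., 2020). Lu and Yang (2022) give tight last-iterate rates for the primal-dual hybrid gradient method. From this literature we borrow the use of a monotone residual, and of weakly coupled hard instances. Our stochastic bound uses the suffix argument of Shamir and Zhang (2013).

**Vanishing friction.** Nesterov's method has a primal-dual interpretation (Lan and Zhou, 2018), and its rates depend on a friction parameter (Attouch et al., 2019). On unconstrained quadratics its oscillations are described by Bessel functions (Su et al., 2016) and Gegenbauer polynomials (Kindermann, 2021). Our lower bound uses the same oscillations. The main work here is to show that no nonlinear, constrained instance is worse.

## 3 Problem Setup

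**Notation.** Norms are Euclidean or operator norms, $\Delta$ is the simplex in $\mathbb R^N$, and $\nabla f(x)\in\mathbb R^{N\times d}$ is the Jacobian. We set $\psi=+\infty$ outside $\Lambda$ and write $D(\lambda)=\min_xF(x,\lambda)$.

**Assumption 3.1.** Each $f_i:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $\mu>0$. The function $\psi$ is closed and convex, with nonempty domain $\Lambda\subseteq\Delta$.

This covers the worst-client, CVaR and $\chi^2$-penalized objectives. A saddle point $(x^\star,\lambda^\star)$ exists, and we denote its value by $F^\star$. Let $G>0$ be an upper bound on $\|\nabla f(x^\star)\|$. We do not assume that $f$ is globally Lipschitz.

## 4 The Scaff-PD Iteration

Start from $x^{-1}=x^0$ and $\lambda^0\in\Delta$. Round $r=0,1,\dots$ has three steps.

1. **Dual update.** The server collects the losses and sets
$$\lambda^{r+1}=\operatorname{prox}_{\sigma_r\psi}\Big(\lambda^r+\sigma_rf(x^r)+\sigma_{r-1}\big(f(x^r)-f(x^{r-1})\big)\Big).$$
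2. **Local steps.** Let $c^r=\nabla f(x^r)^\top\lambda^{r+1}$. Client $i$ starts from $u_{i,0}=x^r$ and takes $J$ steps
$$u_{i,j+1}=u_{i,j}-\eta_r\big(\nabla f_i(u_{i,j})-\nabla f_i(x^r)+c^r\big).$$
3. **Primal update.** The server sets
$$x^{r+1}=x^r-\tau_r\sum_i\lambda_i^{r+1}\,\frac{x^r-u_{i,J}}{\eta_rJ}.$$

After $R$ rounds the output is $(x^R,\lambda^R)$.

## 5 Theoretical Analysis

Section 5.1 treats exact gradients and Section 5.2 treats stochastic ones. Both use the following parameters.

**Condition 5.1.** For some $\hat\mu\in(0,2\mu]$,
$$\tau_{r+1}=\frac{\tau_r}{\sqrt{1+\hat\mu\tau_r}},\qquad \sigma_r\tau_r=\sigma_0\tau_0\le\frac1{2G^2},\qquad 0<J\eta_r\le\tau_r\le\frac1L.$$

Throughout, constants depend only on $\mu,L,G,N,\hat\mu,\tau_0,\sigma_0$ and a bound on $\|x^0-x^\star\|$. They do not depend on $R,d,J,\psi$ or $\Lambda$. Define

$$\beta=\frac{2\mu}{\hat\mu}-1,\qquad b=\min\{\beta,2\},\qquad \ell=\begin{cases}\log R,&\beta=2,\\1,&\text{otherwise.}\end{cases}$$

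### 5.1 Deterministic Setting

**Theorem 5.2 (Upper bound).** Under Assumption 3.1 and Condition 5.1, there are constants $C,R_0$ such that for all $R\ge R_0$,
$$P(x^R)-F^\star\le C\ell\,R^{-3/2-b/4},\qquad F^\star-D(\lambda^R)\le C\ell^2R^{-1-b/2}.$$

**Theorem 5.3 (Lower bound).** Fix parameters satisfying Condition 5.1. There are constants $c,R_0>0$ with the following property. For each $R\ge R_0$ there are two quadratic losses on $\mathbb R$, satisfying Assumption 3.1 and $\|\nabla f(x^\star)\|\le G$, for which
$$P(x^R)-F^\star\ge cR^{-3/2-b/4},\qquad F^\star-D(\lambda^R)\ge cR^{-1-b/2}.$$
Here $P=\max\{f_1,f_2\}$, $x^0=x^\star$, and $\lambda^0$ is uniform.

**Corollary 5.4.** With $\hat\mu=\mu$, the number of rounds that guarantees $P(x^R)-F^\star\le\varepsilon$ is $\Theta(\varepsilon^{-4/7})$. The number that guarantees $F^\star-D(\lambda^R)\le\varepsilon$ is $\Theta(\varepsilon^{-2/3})$.

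**Remark 5.5.** A remark in the appendix of Yu et al. replaces $\mu$ by $\mu/4$ in the schedule to fit their proof. For the robust loss of the returned model, this replacement changes the exponent from $7/4$ to $2$.

**Remark 5.6 (Source of the exponent).** On a quadratic with coupling strength $\gamma$, the rescaled model error $r(x^r-x^\star)$ and the weight error rotate into each other at frequency $\gamma$. Strong convexity applies friction $\beta/r$ to the model coordinate only, and the extrapolation step damps both coordinates at a rate of order $\gamma^2$. The objective error is then roughly
$$\frac{\gamma}{R}\,(\gamma R)^{-\beta/2}e^{-c\gamma^2R}.$$
For $\beta<2$ this is largest at $\gamma\asymp R^{-1/2}$. A window of $\sqrt R$ rounds detects motion at exactly this frequency. In the general proof, Lemma A.4 shows that on such windows the model carries at least half of the energy, up to terms that telescope or are absorbed by the dissipation.

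### 5.2 Stochastic Setting

As in Yu et al., let the losses be exact and replace each gradient evaluation by a conditionally unbiased estimate with variance at most $\zeta^2$. One estimate of $\nabla f_i(x^r)$ per round is used both in $c^r$ and in client $i$'s correction. Constants may now depend on $\zeta$.

**Theorem 5.7.** Under Assumption 3.1 and Condition 5.1, for $R\ge2$,
$$\mathbb E\,P(x^R)-F^\star\le C\,\frac{\log R}{R}.$$
For every $\zeta>0$ there is a fixed two-client instance with $J=1$ on which $F^\star-\mathbb E\,D(\lambda^R)\ge c>0$ for all $R\ge2$.

## 6 Conclusions

Under its published schedule, Scaff-PD returns a model whose robust loss converges at the worst-case rate $R^{-7/4}$. Two scalar quadratics attain this rate. More clients, nonquadratic losses, constraints on the weights and local steps do not worsen the exponent.

We have not optimized the constants, and the hard instance depends on $R$. We do not know whether the logarithms at $\hat\mu=2\mu/3$ and in Theorem 5.7 are necessary.

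## Appendix A. Technical Lemmas

### A.1 Rescaled Dynamics

We make three changes that preserve the iteration.

1. Multiply $f,\psi,\hat\mu$ by $\sqrt{\tau_0\sigma_0}$ and divide all step sizes by this number.
2. Translate $x^\star$ to $0$.
3. Replace $f$ by $f-f(0)$, and $\psi$ by $\psi-\langle\cdot,f(0)\rangle+F^\star$.

With $A=\nabla f(0)$, we may therefore assume
$$\sigma_r\tau_r=1,\quad f(0)=0,\quad F^\star=0,\quad \psi\ge0=\psi(\lambda^\star),\quad A^\top\lambda^\star=0,\quad \|A\|\le1/\sqrt2.$$

Put $\nu=\hat\mu/2\le\mu$, so that $\beta=(\mu-\nu)/\nu$. For $r\ge1$ put $t_r=\sigma_{r-1}=1/\tau_{r-1}$. From $t_{r+1}^2=t_r^2+2\nu t_r$ we get
$$t_r\asymp r,\qquad 0\le\nu-(t_{r+1}-t_r)\le C/r.\tag{A.1}$$

Round indices are now subscripts, and a dot denotes a backward difference: $\dot w_r=w_r-w_{r-1}$. Define
$$w_r=t_rx_r,\quad a_r=t_r\dot x_r,\quad q_r=t_r\big(f(x_r)-f(x_{r-1})\big),\quad y_r=\lambda_r+q_r,\quad z_r=(w_r,y_r),$$
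with $a_0=q_0=0$. Also write $g_r=\nabla f(x_r)^\top\lambda_r$ and $\psi_r=\psi(\lambda_r)$. The dual update provides $n_r\in\partial\psi(\lambda_r)$ with
$$\lambda_r+t_rn_r=y_{r-1}+t_rf(x_{r-1}),\qquad\text{equivalently}\qquad \dot y_r=t_r\big(f(x_r)-n_r\big).\tag{A.2}$$

**Lemma A.1 (Local steps).** $\|a_{r+1}+c_r\|\le3L\tau_r\|c_r\|$.

*Proof.* Let $d_{ij}=\nabla f_i(u_{i,j})-\nabla f_i(x_r)+c_r$. Smoothness gives $\|d_{i,j+1}\|\le(1+\eta_rL)\|d_{ij}\|$, so $\|d_{ij}\|\le3\|c_r\|$ for $j\le J$. Hence $\|u_{i,j}-x_r\|\le3\tau_r\|c_r\|$ and $\|d_{ij}-c_r\|\le3L\tau_r\|c_r\|$. Finally, $-a_{r+1}$ is a convex combination of the $d_{ij}$. ∎

**Lemma A.2 (A priori bounds).** There is a constant $r_0$ such that $\sum_{r\ge r_0}r\psi_r\le C$ and, for $r\ge r_0$, we have $\|z_r\|\le C$ and
$$\dot w_r=-g_r+\nu x_r+e_r,\qquad q_r=A\dot w_r-\nu Ax_r+e'_r,\tag{A.3}$$
where $\|e_r\|+\|e_r'\|\le\frac Cr\big(\|\dot w_r\|+\frac1r\big)$. In particular, $\|x_r\|\le C/r$.

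*Proof. Step 1: boundedness.* We have $\|c_r\|\le1+L\|x_r\|$ and $\langle c_r,x_r\rangle\ge\mu\|x_r\|^2-\|x_r\|$. By Lemma A.1,
$$\|x_{r+1}\|^2\le(1-\mu\tau_r+C\tau_r^2)\|x_r\|^2+C\tau_r.$$
Since $\tau_r=O(1/r)$, the sequence $x_r$ is bounded. Hence so are $a_r$, $q_r$, $y_r$ and
$$\dot w_r=\frac{t_{r-1}}{t_r}a_r+\dot t_rx_r.$$

*Step 2: the remainders.* Let (A.3) define $e_r$ and $e_r'$, and put $m_r=\|\dot w_r\|+\|x_r\|$. The last identity gives $\|a_r\|\le Cm_r$ and $a_r=\dot w_r-\nu x_r+O(m_r/r)$.

For large $r$, Lemma A.1 gives $\|c_{r-1}\|\le2\|a_r\|$. Since $\|g_r-c_{r-1}\|\le L\|a_r\|/t_r$, it follows that $a_r=-g_r+O(m_r/r)$. Also, $q_r$ is the mean Jacobian on the segment $[x_{r-1},x_r]$ applied to $a_r$. Therefore
$$\|e_r\|\le Cm_r/r,\qquad\|e_r'\|\le C\big(\|x_r\|+1/r\big)m_r.\tag{A.4}$$

*Step 3: energy.* Strong convexity of the losses and convexity of $\psi$ give
$$\langle g_r,x_r\rangle-\langle\lambda_r,f(x_r)\rangle\ge\tfrac\mu2\|x_r\|^2,\qquad\langle\lambda^\star,f(x_r)\rangle\ge\tfrac\mu2\|x_r\|^2,\qquad\langle n_r,\lambda_r-\lambda^\star\rangle\ge\psi_r.$$
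Let $E_r=\|w_r\|^2+\|y_r-\lambda^\star\|^2$. Then
$$\dot E_r+\|\dot z_r\|^2=2\langle w_r,\dot w_r\rangle+2\langle\lambda_r-\lambda^\star+q_r,\dot y_r\rangle.$$
Substituting (A.2) and (A.3), and using $\nu\le\mu$, we obtain
$$\dot E_r+\|\dot z_r\|^2+2t_r\psi_r\le2\langle w_r,e_r\rangle+2\langle q_r,\dot y_r\rangle.\tag{A.5}$$

The right side is bounded by Steps 1 and 2. Thus $E_r\le Cr$ and $\|x_r\|\le Cr^{-1/2}$. After enlarging $r_0$, (A.4) now gives $\|q_r\|\le\frac34\|\dot w_r\|+C\|x_r\|$. So the right side of (A.5) is at most
$$\tfrac34\|\dot z_r\|^2+C\|x_r\|\big(\|\dot z_r\|+\|x_r\|\big)\le\tfrac78\|\dot z_r\|^2+CE_r/r^2.$$
Since $\sum r^{-2}<\infty$, both $E_r$ and $\sum t_r\psi_r$ are bounded. Inserting $\|x_r\|\le C/r$ in (A.4) completes the proof. ∎

### A.2 Comparing an Iterate with Its Predecessors

Fix an integer $h\ge1$ and let $r\ge r_1h$. Here $r_1$ is a large constant, chosen in particular so that $r-h-1\ge r/2\ge r_0$. **No constant below depends on $h$.**

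For a lag $k\in\{1,\dots,h\}$, write $s=r-k$ and $\delta v_r=v_r-v_{r-k}$. Let $\operatorname{av}$ denote the average over $k$, and put $\|v\|_h=(\operatorname{av}\|v\|^2)^{1/2}$. Define
$$V_r^w=\|\delta w_r\|_h^2,\qquad V_r^y=\|\delta y_r\|_h^2,\qquad V_r=V_r^w+V_r^y,\qquad K_r=\|\delta\dot z_r\|_h^2.$$
Lemma A.2 gives $V_r\le C$. The dissipation of the proximal step is measured by
$$Q_{j,r}=\psi_r-\psi_j-\langle n_j,\lambda_r-\lambda_j\rangle\ge0,\qquad H_r=\operatorname{av}\,t_sQ_{s,r}.$$

The terms that will telescope are built from
$$\Gamma_r=\psi_r+\langle g_r,x_r\rangle-\langle\lambda_r,f(x_r)\rangle,\qquad T_r[v]=\operatorname{av}\Big(k\sum_{j=s+1}^rv_j\Big).$$
They satisfy $\psi_r\le\Gamma_r\le\psi_r+C/r^2$ and $\dot T_r[v]=\operatorname{av}(k\,\delta v_r)$.

With $\bar\psi_r=\psi_r+\operatorname{av}\psi_s$, we measure errors by
$$\omega_r=\frac1r\Big(\sqrt{K_r}+\sqrt{V_r}+\frac hr\Big),\qquad \mathcal R_r=\frac{V_r}{hr}+\frac h{r^2}\sqrt{V_r}+\frac{h^2}{r^3}+\frac{h^2}r\bar\psi_r.$$
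Lemma A.2 gives $\sum_{r\ge r_1h}r\bar\psi_r\le C$.

We record four elementary estimates. The identity $\delta x_r=(\delta w_r-(t_r-t_s)x_s)/t_r$ gives
$$\delta x_r=\delta w_r/t_r+O(h/r^2).\tag{A.6}$$
Averaging $k\dot z_r=\delta z_r+\sum_{j=1}^{k-1}(\dot z_r-\dot z_{r-j})$ over $k$ gives
$$\|\dot z_r\|\le2\sqrt{V_r}/h+2\sqrt{K_r}.\tag{A.7}$$
Since $\|\dot z_s\|\le\|\dot z_r\|+\|\delta\dot z_r\|$, Lemma A.2 then gives
$$\|\delta e_r\|_h+\|\delta e'_r\|_h\le\frac Cr\Big(\sqrt{K_r}+\frac{\sqrt{V_r}}h+\frac1r\Big).\tag{A.8}$$
Finally,
$$\|\delta q_r-A\,\delta\dot w_r\|_h\le C\omega_r,\qquad\|\delta\lambda_r\|_h\le Cr\omega_r,\qquad\|A^\top\delta\lambda_r+\delta\dot w_r\|_h\le C\omega_r.\tag{A.9}$$
The first bound in (A.9) follows from (A.3), (A.6) and (A.8). The second follows from $\delta\lambda_r=\delta y_r-\delta q_r$. The third also uses $\|\delta g_r-A^\top\delta\lambda_r\|\le L\|\delta x_r\|+C\|\delta\lambda_r\|/r$.

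The next lemma shows that friction acts on the model part of $V_r$.

**Lemma A.3 (Lagged energy).** For $r\ge r_1h$,
$$\dot V_r+2\nu\dot T_r[\Gamma]+\frac{2(\mu-\nu)}{t_r}V_r^w+2H_r+\frac18K_r\le C\mathcal R_r.$$

*Proof.* Let $M=\langle\delta w_r,\delta g_r\rangle-\langle\delta\lambda_r,\delta\dot y_r\rangle$. We have $\dot V_r+K_r=2\operatorname{av}\langle\delta z_r,\delta\dot z_r\rangle$, so by (A.3),
$$\dot V_r+K_r=2\operatorname{av}\big[-M+\nu\langle\delta w_r,\delta x_r\rangle+\langle\delta w_r,\delta e_r\rangle+\langle\delta q_r,\delta\dot y_r\rangle\big].\tag{A.10}$$

Set
$$B_{s,r}=\langle\lambda_s,f(x_r)-f(x_s)\rangle-\langle g_s,x_r-x_s\rangle\ge\tfrac\mu2\|\delta x_r\|^2.$$
By (A.2), the coefficient of $t_r$ in $M$ is
$$\langle x_r,g_r-g_s\rangle-\langle\lambda_r-\lambda_s,f(x_r)-n_r\rangle=B_{s,r}+Q_{r,s}+\Gamma_r-\Gamma_s.$$
The coefficient of $t_s$ is the same expression with $r$ and $s$ exchanged. Hence
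$$M\ge\tfrac\mu2(t_r+t_s)\|\delta x_r\|^2+t_sQ_{s,r}+(t_r-t_s)\,\delta\Gamma_r.$$

By (A.1), $t_r-t_s=\nu k+O(h/r)$, so the last term averages to $\nu\dot T_r[\Gamma]+O(\mathcal R_r)$. By (A.6) and $\|\delta w_r\|\le C$,
$$\tfrac\mu2(t_r+t_s)\|\delta x_r\|^2-\nu\langle\delta w_r,\delta x_r\rangle=\frac{\mu-\nu}{t_r}\|\delta w_r\|^2+O\Big(\frac h{r^2}\|\delta w_r\|+\frac{h^2}{r^3}\Big).$$

By (A.8), (A.9) and $\|A\|\le\frac34$, the last two terms of (A.10) contribute at most
$$\tfrac34K_r+\frac Cr\sqrt{V_r}\Big(\sqrt{K_r}+\frac{\sqrt{V_r}}h+\frac1r\Big)+C\omega_r\sqrt{K_r}.$$
For large $r_1$, Young's inequality and $r\ge h$ bound this by $\frac78K_r+C\mathcal R_r$. Substituting these estimates in (A.10) proves the lemma. ∎

The following lemma transfers the friction to the weights. It is a lagged analogue of the classical equipartition identity for an oscillator. Put
$$S_r=\sum_{j=s+1}^rw_j,\qquad\Xi_r=\frac1{t_r}\operatorname{av}\langle\delta w_r,S_r\rangle.$$
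Then $\|S_r\|\le Ch$ and $|\Xi_r|\le C\frac hr\sqrt{V_r}$.

**Lemma A.4 (Equipartition).** For every $\varepsilon>0$ and $r\ge r_1h$,
$$\frac{V_r^y-V_r^w}{t_r}+\dot\Xi_r+\dot T_r[\psi]\le\frac h{t_r}H_r+\varepsilon K_r+C_\varepsilon\mathcal R_r.$$

*Proof.* Sum (A.2) from $s+1$ to $r$ and use $t_jf(x_j)=Aw_j+O(1/r)$. This gives
$$\langle\delta\lambda_r,\delta y_r\rangle=\langle A^\top\delta\lambda_r,S_r\rangle-\sum_{j=s+1}^rt_j\langle\delta\lambda_r,n_j\rangle+O\Big(\frac hr\|\delta\lambda_r\|\Big).$$
By (A.9), the left side averages to $V_r^y+O(\sqrt{V_rK_r}+\omega_r)$, and the last term averages to $O(h\omega_r)$.

In the first term on the right, (A.9) lets us replace $A^\top\delta\lambda_r$ by $-\delta\dot w_r$ at an average cost of $O(h\omega_r)$. Since $\dot S_r=\delta w_r$,
$$-\langle\delta\dot w_r,S_r\rangle=\langle\delta w_{r-1},S_{r-1}\rangle-\langle\delta w_r,S_r\rangle+\|\delta w_r\|^2-\langle\delta\dot w_r,\delta w_r\rangle.$$

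For the second term on the right, we use
$$-\langle\delta\lambda_r,n_j\rangle=Q_{j,r}-Q_{j,s}-\delta\psi_r\le Q_{j,r}-\delta\psi_r,\qquad\sum_{j=s+1}^rt_jQ_{j,r}\le hH_r.$$

Combining these estimates,
$$V_r^y-V_r^w\le t_{r-1}\Xi_{r-1}-t_r\Xi_r+hH_r-\operatorname{av}\Big(\delta\psi_r\sum_{j=s+1}^rt_j\Big)+C\big(\sqrt{V_rK_r}+h\omega_r\big).$$

Now divide by $t_r$. Since $t_r^{-1}\sum_jt_j=k+O(h^2/r)$, the $\psi$ term becomes $-\dot T_r[\psi]+O(\mathcal R_r)$. Since $\sqrt{V_{r-1}}\le\sqrt{V_r}+\sqrt{K_r}$, we have $\frac{t_{r-1}}{t_r}\Xi_{r-1}=\Xi_{r-1}+O(h\omega_r/r)$. Finally, Young's inequality gives
$$\frac Cr\big(\sqrt{V_rK_r}+h\omega_r\big)\le\varepsilon K_r+C_\varepsilon\mathcal R_r.\qquad∎$$

## Appendix B. Convergence of the Last Iterate

We keep the normalization of Appendix A.

### B.1 Proof of Theorem 5.2

Let $h=\lceil\sqrt R\rceil$ and $I=\{\lceil R/2\rceil,\dots,R\}$. Take $R$ large enough that $R/2>r_1h$.

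**Step 1: a Lyapunov function.** Define
$$U_r=V_r+2\nu T_r[\Gamma]+(\mu-\nu)\big(T_r[\psi]+\Xi_r\big)+C_0h^2/r^2.$$
We have
$$0\le T_r[\psi]\le T_r[\Gamma]\le h\sum_{j=r-h+1}^r\Gamma_j\le h^2\big(\bar\psi_r+C/r^2\big).$$
Together with the bound on $\Xi_r$, this shows that for a suitable constant $C_0$,
$$U_r\ge V_r/2,\qquad|U_r-V_r|\le Cr\mathcal R_r,\qquad U_{r_1h}\le C.$$
The last bound uses $h\sum_{j=r-h+1}^r\psi_j\le\sum_{j\ge r_0}j\psi_j\le C$.

Add $\mu-\nu$ times Lemma A.4 to Lemma A.3. Choose $r_1$ and $\varepsilon$ so that $(\mu-\nu)h/t_r\le2$ and $(\mu-\nu)\varepsilon\le1/16$. The $H_r$ term is absorbed, and we obtain
$$\dot U_r+\frac{\mu-\nu}{t_r}V_r+\frac{K_r}{16}\le C\mathcal R_r.$$
By (A.1), $(\mu-\nu)/t_r\ge\beta/r-C/r^2$. Hence
$$\Big(1+\frac\beta r-\frac C{hr}\Big)U_r+\frac{K_r}{16}\le U_{r-1}+C\Big(\frac h{r^2}\sqrt{U_r}+\frac{h^2}{r^3}+\frac{h^2}r\bar\psi_r\Big).\tag{B.1}$$

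**Step 2: solving the recursion.** Let
$$\pi_r=\prod_{j=r_1h+1}^r\Big(1+\frac\beta j-\frac C{hj}\Big),\qquad W=\max_{r_1h\le r\le R}(r/h)^bU_r.$$
Since $R\le h^2$ and $(\log h)/h\le1$, we have $\pi_r\asymp(r/h)^\beta$ for $r\le R$. Multiplying (B.1) by $\pi_{r-1}$ and summing gives
$$\pi_rU_r+\frac1{16}\sum_j\pi_{j-1}K_j\le C+C\sum_j\Big[\frac{\sqrt W}j\Big(\frac jh\Big)^{\beta-1-b/2}+\Big(\frac jh\Big)^{\beta-2}\Big(\frac1j+j\bar\psi_j\Big)\Big],$$
where the sums run over $r_1h<j\le r$.

If $\beta<2$, both exponents on the right are negative. If $\beta\ge2$, both equal $\beta-2$. Since $\sum j\bar\psi_j\le C$, the right side is in every case at most
$$C\ell\,(1+\sqrt W)\,(r/h)^{\beta-b}.$$
Thus $W\le C\ell(1+\sqrt W)$, which gives $W\le C\ell^2$. Taking $r=R$ to bound the $K_j$, we conclude that
$$\max_{j\in I}V_j+\sum_{j\in I}K_j\le C\ell^2(h/R)^b.$$
Now (A.7) and $R\le h^2\le 4R$ yield
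$$\sum_{j\in I}\|\dot z_j\|^2\le C\ell^2R^{-b/2}.\tag{B.2}$$

**Step 3: the last step length.** Apply Lemma A.3 again, this time with $h=1$. Then $V_r=\|\dot z_r\|^2$ and $T_r[\Gamma]=\Gamma_r$. Summing from $j+1$ to $R$ gives, for each $j\in I$,
$$\|\dot z_R\|^2\le\|\dot z_j\|^2+2\nu\Gamma_j+C\sum_{r\in I}\Big(\frac{\|\dot z_r\|^2}r+\frac1{r^3}+\frac{\psi_r+\psi_{r-1}}r\Big).$$
Average over $j\in I$. By (B.2) and $\sum r\psi_r\le C$,
$$\|\dot z_R\|^2\le C\ell^2R^{-1-b/2}+CR^{-2}\le C\ell^2R^{-1-b/2}.\tag{B.3}$$

**Step 4: objective values.** By (A.2), $\dot y_R/t_R$ is a supergradient of $F(x_R,\cdot)$ at $\lambda_R$. The simplex has diameter at most $\sqrt2$, so
$$0\le P(x_R)\le F(x_R,\lambda_R)+\sqrt2\,\|\dot y_R\|/t_R.$$
Strong convexity in $x$ and $F(0,\lambda_R)\le0$ give
$$F(x_R,\lambda_R)\le\langle g_R,x_R\rangle,\qquad D(\lambda_R)\ge F(x_R,\lambda_R)-\frac{\|g_R\|^2}{2\mu}.$$
By Lemma A.2, $\|x_R\|\le C/R$ and $\|g_R\|\le C(\|\dot z_R\|+1/R)$. Therefore
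$$P(x_R)\le\frac CR\Big(\|\dot z_R\|+\frac1R\Big),\qquad-D(\lambda_R)\le C\Big(\|\dot z_R\|+\frac1R\Big)^2.$$
Inserting (B.3) proves the theorem. ∎

### B.2 Proof of Theorem 5.3

**The instance.** Let $0<\varepsilon\le1/5$ and $0<\gamma\le R^{-1/2}$. Take $\psi=0$ on $\Delta$ and
$$f_{1,2}(x)=\tfrac\mu2x^2+\gamma\big(\varepsilon\pm\tfrac1{\sqrt2}\big)x.$$
Then $\|\nabla f(0)\|\le2\gamma\le G$ for large $R$. In the arclength coordinate $p=\varepsilon+(\lambda_1-\lambda_2)/\sqrt2$ on the simplex, $F=\frac\mu2x^2+\gamma px$. The range of $p$ contains $[-\frac12,\frac12]$. Hence $x^\star=0$, $F^\star=0$, and
$$P(x)\ge\frac{\gamma|x|}2,\qquad-D(\lambda)=\frac{\gamma^2p^2}{2\mu}.\tag{B.4}$$

The iteration starts at $x_0=0$ and $p_0=\varepsilon$. As long as the projection is inactive, it reads
$$p_r=p_{r-1}+\gamma(t_rx_{r-1}+a_{r-1}),\qquad a_r=-\kappa_r(\mu x_{r-1}+\gamma p_r),\tag{B.5}$$
where $\kappa_r=\frac1J\sum_{j=0}^{J-1}(1-\eta_{r-1}\mu)^j$ lies in $(0,1]$ and equals $1+O(1/r)$. We study this linear recursion for $r\le R$, and check below that no projection occurs.

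We have $p_1=\varepsilon$ and $w_1=a_1=-\kappa_1\gamma\varepsilon$. For $r\ge2$, substituting $x_{r-1}=x_r-a_r/t_r$ in (B.5) and using $\mu/t_r\le\mu/t_2<1$ gives $|a_r|\le C(|w_r|/r+\gamma|p_r|)$. Moreover, by (A.1),
$$w_r=\frac{t_r-\kappa_r\mu}{t_{r-1}}\,w_{r-1}-\kappa_r\gamma p_r,\qquad0\le\frac{t_r-\kappa_r\mu}{t_{r-1}}=1-\frac\beta r+O(r^{-3/2}).\tag{B.6}$$

Put $\xi_r=w_r+\mathrm ip_r\in\mathbb C$ and $\rho_r=r^{-3/2}+R^{-1}$. Since $\gamma/r+\gamma^2\le\rho_r$,
$$\xi_r=(1+\mathrm i\gamma)\,\xi_{r-1}-\frac\beta r\operatorname{Re}\xi_{r-1}+O(\rho_r|\xi_{r-1}|).\tag{B.7}$$
Expanding the squared modulus gives $|\xi_r|\le(1+C\rho_r)|\xi_{r-1}|$. Since $\sum_{r\le R}\rho_r\le C$, we get $|\xi_r|\le C\varepsilon$. Fix $\varepsilon$ so that this bound is at most $1/2$. The projection is then never active.

**Early rounds.** Equation (B.6) gives $|w_r|\le C\varepsilon\gamma r$, and then (B.5) gives $|p_r-\varepsilon|\le C\varepsilon\gamma^2r^2$. So there is a constant $c_1\in(0,1]$ such that
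$$p_r\ge\varepsilon/2\qquad\text{for }r\le\min\{R,c_1/\gamma\}.\tag{B.8}$$

**The case $\beta\ge2$.** Take $\gamma=c_1/R$. By (B.5) and (B.8),
$$-x_R\ge\frac{\gamma\varepsilon}{2\mu}\Big(1-\prod_{r=1}^R\big(1-\kappa_r\mu/t_r\big)\Big)\ge c\gamma.$$
Both quantities in (B.4) are therefore at least $cR^{-2}$.

**The case $\beta<2$.** Let $\gamma\in[\frac12R^{-1/2},R^{-1/2}]$ and $m=\lfloor c_1\sqrt R\rfloor$. By (B.8), $\operatorname{Im}\xi_m\ge\varepsilon/2$. For $r>m$, (B.7) gives $\xi_r/\xi_{r-1}=1+O(R^{-1/2})$. Thus $\xi_r\neq0$, and summing principal logarithms defines an argument $\phi_r$ of $\xi_r$ that is continuous in $\gamma$. We have
$$\log\frac{\xi_r}{\xi_{r-1}}=\mathrm i\gamma-\frac\beta{2r}\big(1+e^{-2\mathrm i\phi_{r-1}}\big)+O(\rho_r).$$

In particular $\dot\phi_r=\gamma+O(1/r)$. Since $\gamma^2\le1/r$,
$$e^{-2\mathrm i\phi_r}-e^{-2\mathrm i\phi_{r-1}}=-2\mathrm i\gamma\,e^{-2\mathrm i\phi_{r-1}}+O(1/r).$$
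Summation by parts now gives $\big|\sum_{r=m+1}^Re^{-2\mathrm i\phi_{r-1}}/r\big|\le C/(\gamma m)\le C$. Summing the logarithms, we find
$$|\xi_R|\ge c\,(m/R)^{\beta/2}\ge cR^{-\beta/4},\qquad\phi_R=\gamma R+O(1).$$

As $\gamma$ varies, $\gamma R$ sweeps an interval of length $\sqrt R/2$. For large $R$, continuity therefore provides a $\gamma$ with $\phi_R\equiv\pi/4\pmod{2\pi}$. For this $\gamma$, both $w_R$ and $p_R$ are at least $cR^{-\beta/4}$. Substituting in (B.4), with $x_R=w_R/t_R$, proves both bounds. ∎

### B.3 Proof of Theorem 5.7

**The model.** Let $\mathbb E_r$ condition on the history through $x_r$, which determines $\lambda_{r+1}$. We keep the notation $c_r$ for the exact weighted gradient.

Each local direction now contains three noise terms, each of conditional $L^2$ norm at most $\zeta$. Induction on $j$ shows that $u_{i,j}-x_r$ has conditional $L^2$ norm at most $3\tau_r(\|c_r\|+3\zeta)$. Hence
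$$\|\mathbb E_ra_{r+1}+c_r\|\le C\tau_r(1+\|x_r\|),\qquad\mathbb E_r\|a_{r+1}\|^2\le C(1+\|x_r\|^2).$$
Step 1 of Lemma A.2, taken in expectation, gives $\mathbb E\|x_r\|^2\le C$. Since $\|q_r\|\le C(1+\|x_r\|+\|x_{r-1}\|)\|a_r\|$, we also have $\mathbb E\|q_r\|\le C$.

By (A.2), $(\lambda_{r+1}-y_r)/t_{r+1}$ is a supergradient of $F(x_r,\cdot)$ at $\lambda_{r+1}$. Therefore
$$\mathbb E\big[P(x_r)-F(x_r,\lambda_{r+1})\big]\le C/r.$$

Let $x$ be either $0$ or an iterate $x_j$ with $j\le r$. Strong convexity gives $\langle c_r,x_r-x\rangle\ge F(x_r,\lambda_{r+1})-P(x)+\frac\mu2\|x_r-x\|^2$. Expanding $\|x_{r+1}-x\|^2$, we obtain
$$\mathbb E[P(x_r)-P(x)]\le\frac{t_{r+1}-\mu}2\,\mathbb E\|x_r-x\|^2-\frac{t_{r+1}}2\,\mathbb E\|x_{r+1}-x\|^2+\frac Cr.\tag{B.9}$$
This telescopes, because $0\le t_{r+1}-\mu\le t_r$.

First take $x=0$. We have $P(x_r)\ge\frac\mu2\|x_r\|^2$ and $t_{r+1}(t_{r+1}-2\mu)\le t_r^2$. So (B.9) gives $\mathbb E\|w_{r+1}\|^2\le\mathbb E\|w_r\|^2+C$, and hence $\mathbb E\|x_r\|^2\le C/r$.

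Let $\bar P_k=\frac1{k+1}\sum_{r=R-k}^R\mathbb EP(x_r)$. Summing (B.9) with $x=0$ gives $\bar P_{\lfloor R/2\rfloor}\le C/R$. For $1\le k\le R/2$, summing it with $x=x_{R-k}$ gives $\bar P_k-\mathbb EP(x_{R-k})\le C/R$. Therefore
$$\bar P_{k-1}=\bar P_k+\frac{\bar P_k-\mathbb EP(x_{R-k})}k\le\bar P_k+\frac C{kR}.$$
Summing over $k$ proves $\mathbb EP(x_R)=\bar P_0\le C\log R/R$.

**The weights.** Use the losses of Section B.2 with $\gamma=G/2$ and $J=1$. Add an independent uniform sign times $\zeta$ to each gradient estimate.

Conditionally on $x_{R-2}$ and the earlier history, the aggregated noise in $a_{R-1}$ equals each of $\pm\zeta$ with probability at least $1/4$. By the first equation of (B.5), the two resulting values of $p_R$ differ before projection by
$$2\gamma\zeta\,(1+t_R/t_{R-1})\ge4\gamma\zeta.$$
After projection, one of them therefore satisfies $|p_R|\ge\min\{2\gamma\zeta,1/2\}$. By (B.4),
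$$-\mathbb E\,D(\lambda_R)\ge\frac{\gamma^2}{8\mu}\min\{2\gamma\zeta,1/2\}^2\qquad\text{for all }R\ge2.\qquad∎$$
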